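# Multiple and Fully Connected Tensor Decompositions of Piecewise Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multiple decomposition of Yang, Zheng and Bai extends the triple decomposition to order $N$ and, with neural factors, to functions. We study how well it compresses a function on $[0,1]^N$ that jumps across a smooth hypersurface. The cost is the *width*: the number of univariate functions in the largest factor that are needed for $L^2$ error $\varepsilon$. For every $N\ge4$ and every smooth interface, width $\varepsilon^{-(N-1/2+1/N)-o(1)}$ suffices. For even $N\ge8$ and a generic interface, the least width is $\varepsilon^{-(N-1)+o(1)}$. For even $N\ge4$ and a generic interface, the CP, tensor train and tensor ring decompositions need width at least $c\varepsilon^{-N}$, so the Multiple decomposition gains a power of $\varepsilon$ over all three. We also prove that the fully connected tensor network needs only width $O(\varepsilon^{-8\lceil\log_2N\rceil-8})$ for every smooth interface. For algebraic interfaces of bounded degree, its exponent is bounded independently of $N$. All constants depend on $N$ and on the function.

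## 1. Introduction

Low-rank tensor models are increasingly used to represent functions as well as arrays. Each factor is a function of one coordinate, often a small neural network, and the factors are combined by a fixed contraction [1, 2]. The choice of contraction determines how many univariate functions must be stored.

The classical choices are the CANDECOMP/PARAFAC (CP) and Tucker decompositions [3]. Tensor networks give further ones, including the tensor train (TT) [4], the tensor ring (TR) [5] and the fully connected tensor network (FCTN) [6]. Qi *et al.* [7] introduced the triple decomposition of third-order tensors. Yang, Zheng and Bai [1] generalized it to the Multiple decomposition, in which the $n$th factor sees every summation index except the $n$th. They showed that short dimensions $r_1,\dots,r_N$ give CP rank at most $r_1\cdots r_N$, although each factor involves only $N-1$ of these dimensions. They also argued that the format is cheaper than the FCTN at high order. This leaves a basic question open: does the possible saving occur on natural signals, or only on tensors built for the format?

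Approximation rates in tensor formats are known for Sobolev functions [8] and for several smooth or algebraically structured classes [9]. In videos and shapes, however, the difficulty comes from edges. Yi *et al.* [10] showed that a rotated square already forces slow convergence of low-rank matrix approximations. Tran and Truong [11] lower the rank by changing to coordinates that follow the level sets. We keep the coordinates fixed and compare the formats on functions with a curved interface.

Let $N$ be fixed and let $\varepsilon\to0$. The results are the following.

- **A bound for every interface.** For $N\ge4$ and any smooth interface, a Multiple decomposition of width $\varepsilon^{-(N-1/2+1/N)-o(1)}$ attains error $\varepsilon$ (Theorem 3.3). If $N$ is even and the interface is generic, then CP, TT and TR need width at least $c\varepsilon^{-N}$ (Theorem 4.2). The separation therefore holds for almost every ellipsoid in $[0,1]^4$.
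- **The sharp rate.** For even $N\ge8$ and a generic interface, the least Multiple width is $\varepsilon^{-(N-1)+o(1)}$ (Theorems 3.6 and 4.2). Generic shapes thus realize, in the exponent, the largest saving over CP that the format allows.
- **A logarithmic exponent for the FCTN.** For any smooth interface, the FCTN needs only width $O(\varepsilon^{-8\lceil\log_2N\rceil-8})$. For an interface defined by a polynomial of degree $\nu$, width $O(\varepsilon^{-6(\nu+1)})$ suffices (Theorem 4.3). On generic shapes of large even order, the FCTN is therefore asymptotically far cheaper than all the other formats, including the Multiple decomposition.

Several ingredients are known. Wave packets at the square-root scale are standard in harmonic analysis [12, 13]. The lower bounds are a direct application of Hörmander's estimate [14] and serve as the baseline. Sums of Multiple products are packed using a theorem of Vrana and Christandl [15], which extends one of Strassen. Making the $n$th linear form independent of the $n$th variable is the device that encodes arithmetic progressions as simplices [16]. The new step for the Multiple decomposition is a nonlinear, multiscale version of this device. The FCTN construction combines the bit-burst splitting of a real number [17] with residue arithmetic.

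Section 2 fixes the definitions. Section 3 constructs the Multiple decompositions, Section 4 compares them with the other formats, and Section 5 concludes.

## 2. Preliminary

Let $N\ge3$ and $[N]=\{1,\dots,N\}$. Unless stated otherwise, the norm of a function is its norm in $L^2([0,1]^N)$. Positive constants $c,C$ may depend on $N$ and on the function being approximated.

**Definition 2.1 (Formats and width).** A format is a family of subsets $e\subset[N]$, called bonds. Given an index $p_e\in[r_e]$ for each bond, a function in this format is
$$h(x)=\sum_{p}\prod_{n=1}^N\mathcal A_n(x_n)_{(p_e)_{e\ni n}},$$
where the entries of each $\mathcal A_n$ lie in $L^2[0,1]$. Its *width* is $\max_n\prod_{e\ni n}r_e$.

CP has the single bond $[N]$. The bonds of TT, TR and FCTN are the edges of a path, a cycle and the complete graph. The Multiple decomposition (Mtp) has the $N$ bonds $[N]\setminus\{n\}$, with indices $p_n\in[r_n]$. In that case $h$ is a *Multiple product* with *short dimensions* $r_n$.

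We write $S_{\rm CP}(f,\varepsilon)$, $S_{\rm Mtp}(f,\varepsilon)$, and so on, for the least width of an $h$ with real factors and $\|f-h\|\le\varepsilon$. A Tucker approximation lies in a tensor product of $N$ univariate spaces. The size of its core is the product of their dimensions.

**Definition 2.2 (Piecewise smooth function).** A function $f$ is *piecewise smooth* if
$$f=b+a\,\mathbf 1_{\{F>0\}},$$
where $a,b,F\in C^\infty(\mathbb R^N)$ are real and $\nabla F\ne0$ on the interface $\Sigma=\{F=0\}$. It *has a jump* if $a$ is not identically zero on $\Sigma\cap(0,1)^N$. We may take $a$ and $b$ to have compact support.

Consider the symmetric matrix
$$\mathbf H=\begin{pmatrix}F&\nabla F^\top\\ \nabla F&\nabla^2F\end{pmatrix},$$
indexed by $0,\dots,N$. For $K\subset[N]$, let $\mathbf H_K$ be the submatrix with columns $\{0\}\cup K$ and rows $\{0\}\cup K^c$. We pad vectors with zeros so that $\ker\mathbf H_K\subset\mathbb R^{N+1}$. For $|K|=N/2$, the determinant of $\mathbf H_K$ on $\Sigma$ is the rotational curvature of Phong and Stein [18].

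**Definition 2.3 (Generic interface).** Let $N\ge4$ be even. The interface is *generic* if (G1) holds and, when $N\ge8$, (G2) also holds.

- (G1) For $|K|=N/2$ and $0<\kappa<1$, the function $|\det\mathbf H_K|^{-\kappa}$ is locally integrable on $\Sigma$.
- (G2) At no point of $\Sigma$ are there linearly independent vectors $w\in\ker\mathbf H_K$ and $w'\in\ker\mathbf H_{K'}$ with $|K|+|K'|\le4$.

**Lemma 2.1.** *Let $N\ge4$ be even and $F\in C^\infty(\mathbb R^N)$. For almost every polynomial $F_2$ of degree at most two, $F+F_2$ has nonzero gradient on its zero set, and this interface is generic. In particular, almost every ellipsoid is generic.*

*Proof.* Form $\mathbf H$ from $F+F_2$. The map $(x,F_2)\mapsto(x,\mathbf H(x))$ is a diffeomorphism onto the product of $\mathbb R^N$ and the space of symmetric matrices. Hence, for almost every $F_2$, a given semialgebraic set of matrices of codimension greater than $N$ is avoided at all $x$.

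This applies to the matrices whose row $0$ vanishes. It also applies to those violating (G2). Indeed, the lines through $w,w'$ depend on at most four parameters. The vectors $\mathbf Hw\in\mathbb R^K$ and $\mathbf Hw'\in\mathbb R^{K'}$ depend on at most four more. Prescribing a symmetric matrix on a plane imposes $2N+1$ conditions. The codimension is therefore at least $2N-7$, which exceeds $N$ for $N\ge8$.

For (G1), let $P$ be $\det\mathbf H_K$ with the corner entry set to zero. It is a nonzero polynomial in the first and second derivatives, and it is affine in each of them. On a fixed bounded interval,
$$\int|At+B|^{-\kappa}dt\le C|A|^{-\kappa}.$$
Induction on the number of variables shows that $|P|^{-\kappa}$ is locally integrable.

Now integrate $|P|^{-\kappa}$ over the part of the interface in a ball, and then over the constant term of $F_2$. By the coarea formula, the result is the integral of $|P|^{-\kappa}|\nabla(F+F_2)|$ over the ball. Its integral over any bounded set of the other coefficients is finite by Fubini's theorem. Countably many balls and values of $\kappa$ suffice. ∎

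We use two published results.

**Theorem 2.2 (Vrana and Christandl [15, Theorem 1]).** *Consider the format on $k$ modes whose bonds are all subsets of size $l\ge2$. Over $\mathbb C$, the diagonal tensor $\sum_{j=1}^Te_j^{\otimes k}$ has an exact representation in this format with all bond dimensions at most $T^{1/\binom{k-1}{l-1}+o(1)}$ as $T\to\infty$.*

**Theorem 2.3 (Hörmander [14]).** *Let $A\in C_c^\infty(\mathbb R^k\times\mathbb R^k)$. Let $\phi$ be real and smooth, with $\det\partial_X\partial_Y\phi\ne0$ on the support of $A$. Then the operator with kernel $A(X,Y)e^{i\lambda\phi(X,Y)}$ has norm $O(\lambda^{-k/2})$ on $L^2(\mathbb R^k)$ as $\lambda\to\infty$.*

**Lemma 2.4.** *Let $\eta>0$. A sum of $T$ complex Multiple products with short dimensions at most $r$ is a complex Multiple product with equal short dimensions and width at most $C_\eta T^{1+\eta}r^{N-1}$. Its real part is a real Multiple product with the same kind of bound.*

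*Proof.* Pad all short dimensions to $r$, and let $\mathcal A_n^j$ be the factors of the $j$th summand. Theorem 2.2 with $k=N$ and $l=N-1$ gives Multiple factors $\mathcal B_n(j)$ of the diagonal tensor, of width at most $C_\eta T^{1+\eta}$. The factors $\sum_j\mathcal B_n(j)\otimes\mathcal A_n^j(x_n)$ represent the sum.

Splitting each factor into real and imaginary parts writes the real part as a sum of $2^{N-1}$ real Multiple products. Block diagonal factors represent this sum and multiply each short dimension by $2^{N-1}$. ∎

## 3. Multiple decomposition of piecewise smooth functions

We first expand $f$ in wave packets. Next we give a geometric condition under which the packets form a Multiple product. We then verify this condition for arbitrary and for generic interfaces.

### 3.1. Wave packet representation

Fix a small $\eta>0$, on which constants may now depend. Let $\lambda$ be large and put $\delta=\lambda^{-1/2}$.

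A family of functions is *tame* if each derivative, including that of order zero, is bounded uniformly in $\lambda$ and in the patches introduced below. An error is *negligible* if it is $O(\lambda^{-k})$ for every $k$, uniformly in $x$ and in the patches. The constant in an exponent $O(\eta)$ depends only on $N$.

Choose a real smooth step function $\varphi$ with $\varphi(-\infty)=0$, such that the Fourier transform of $\varphi'$ is smooth, compactly supported and equal to $1$ near zero. Then $\varphi-\mathbf 1_{(0,\infty)}$ decays rapidly, and
$$\psi(t):=\varphi(t)-\varphi(t/2)=\int\beta(\tau)e^{i\tau t}d\tau,\qquad\beta\in C_c^\infty(\mathbb R\setminus\{0\}).$$

**Lemma 3.1.** *Let $\gamma>0$. Suppose that, for every $\eta$, the function $a\psi(\lambda F)$ is, up to a negligible error, a complex Multiple product with equal short dimensions and width at most $\lambda^{O(\eta)}\delta^{-\gamma}$. Then $S_{\rm Mtp}(f,\varepsilon)\le\varepsilon^{-\gamma-o(1)}$.*

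*Proof.* Take powers of two $\lambda_0\asymp\varepsilon^{-\eta}$ and $\lambda_1\asymp\varepsilon^{-2}$. Summing over powers of two, we have
$$b+a\varphi(\lambda_1F)=b+a\varphi(\lambda_0F)+\sum_{\lambda_0<\lambda\le\lambda_1}a\psi(\lambda F).$$
The left side is within $C\lambda_1^{-1/2}$ of $f$, and we make this at most $\varepsilon/2$.

The derivatives of order $k$ of $b+a\varphi(\lambda_0F)$ are $O(\lambda_0^k)$. Its Fourier series on a large cube, truncated at frequency $\lambda_0^2$, has $O(\varepsilon^{-2N\eta})$ product terms and error $O(\varepsilon^2)$. The remaining sum has $O(\log(1/\varepsilon))$ terms, and each negligible error is $O(\varepsilon^2)$. Apply Lemma 2.4 and let $\eta\to0$. ∎

Apply a finite partition of unity to $a$. Pieces supported away from $\Sigma$ make a negligible contribution to $a\psi(\lambda F)$. We may therefore assume that $a$ is supported in a small region where $\Sigma$ is a graph over $N-1$ of the coordinates, denoted by $x'$.

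For $u=(y',\tau)\in\mathbb R^N$, let $y(u)$ be the point of $\Sigma$ above $y'$, and set
$$\xi(u)=\tau\nabla F(y(u)),\qquad\pi_n(u)=(y_n(u),\xi_n(u))\in\mathbb R^2.$$
Choose smooth compactly supported functions $\chi_0,\chi_1$ with $\chi_0=1$ near zero and $\int\chi_1=1$. Define
$$\Psi(x,u)=a(x)\beta(\tau)\,\chi_0\Big(\frac{F(x)}\delta\Big)\chi_1\Big(\frac{x'-y'}\delta\Big)e^{i\lambda\tau F(x)}.$$
Since $\psi$ decays rapidly,
$$a\psi(\lambda F)=\delta^{1-N}\int\Psi(\cdot,u)\,du+\text{negligible}.\tag{3.1}$$

For large $\lambda$, the function $\Psi(x,\cdot)$ is supported in a fixed compact set $Z$ inside the chart, with $\tau\ne0$ on $Z$. On the support of $\Psi$ we have $|F(x)|\le C\delta$ and $|x-y(u)|\le C\delta$. It follows that
$$|\partial_u^\alpha\Psi|\le C_\alpha\delta^{-|\alpha|}.\tag{3.2}$$
Taylor expansion of $F$ at $y(u)$, together with $\lambda\delta^2=1$, also gives
$$\Psi(x,u)=B\Big(u,\frac{x-y(u)}\delta\Big)e^{i\lambda\xi(u)\cdot(x-y(u))},\tag{3.3}$$
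where $B$ is tame and supported in a fixed compact set.

A *patch* consists of a center $z\in Z$, a small radius $\rho\ge\delta$, and a function $\omega$ such that $\omega(z+\rho\,\cdot)$ is tame and supported in the unit ball. Put
$$m=\rho/\delta,\qquad f_\omega(x)=\int\omega(u)\Psi(x,u)\,du.$$
All radii below are small enough that the points we use lie in a fixed compact part of the chart.

### 3.2. Adapted parametrizations

By (3.3), a packet is essentially a product whose $n$th factor depends on $u$ only through $\pi_n(u)$. Sampling $u$ at spacing $\delta$ gives a CP decomposition with about $\delta^{-N}$ terms. To obtain a Multiple product, we label the sample points by $(p_1,\dots,p_N)$ so that changing $p_n$ hardly moves $\pi_n$.

Fix integers $L\ge1$ and $d\ge0$, and a constant $C_1\ge1$. Put $C_0=C_1L\sqrt N+3$. For $v=(v_0,\dots,v_L)$ with $v_l\in[-1,1]^N$, consider
$$W(v)=C_0v_0+\sum_{l=1}^L\mathbf M_lv_l+V(v),\tag{3.4}$$
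where $\|\mathbf M_l^{\pm1}\|\le C_1$, and $V$ is tame with $|V|\le1$ and $\|dV\|\le1/(2C_1)$. For $q$ in the same cube, set
$$U(q)=z+\rho\,W\big(q_0,\,q_1,\,m^{-1/L}q_2,\,\dots,\,m^{-(L-1)/L}q_L\big).\tag{3.5}$$

Select disjoint groups $p_1,\dots,p_N$ among the coordinates of $q_1,\dots,q_L$, with $d$ coordinates in each group. We use the same names for the corresponding coordinates of $v$. Write $\Delta_ng=g-g|_{p_n=0}$. The fundamental theorem of calculus gives
$$\Big(\prod_{n\in K}\Delta_n\Big)g=\int_{[0,1]^K}\Big(\prod_{n\in K}\partial_{t_n}\Big)\big[g|_{p_n\to t_np_n,\ n\in K}\big]\,dt.\tag{3.6}$$

**Definition 3.1 (Adapted parametrization).** The map $U$ is *adapted of type $(L,d)$* if the following hold.

- (A1) For every $n$, the function $\delta^{-1}\Delta_n(\pi_n\circ U)$ is tame.
- (A2) The function $\delta^{-2}\Delta_1\cdots\Delta_N\theta$ is tame, where $\theta=\sum_n(\xi_n\circ U)\,\Delta_n(y_n\circ U)$.

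**Theorem 3.2.** *Suppose that a patch has an adapted parametrization of type $(L,d)$. Then, up to a negligible error, $f_\omega$ is a sum of at most $\lambda^{O(\eta)}m^{N-Nd/L}$ complex Multiple products with short dimensions at most $\lambda^{O(\eta)}m^{d/L}$.*

*Proof.* **Change of variables.** Fix $v_1,\dots,v_L$. By the contraction principle and the choice of $C_0$, every point of the unit ball equals $W(v)$ for exactly one $v_0$. This $v_0$ satisfies $|v_0|\le1-1/C_0$.

Take $\chi\in C_c^\infty((-1,1)^N)$ with integral one, and set
$$\Gamma=\omega\,\Psi(x,\cdot),\qquad w=\det(\partial_{q_0}U)\prod_{l=1}^L\chi(q_l),\qquad\Phi=(\Gamma\circ U)\,w.$$
The determinant is positive, $w$ is tame, and $\Phi$ has compact support in the open cube. Integrating first in $q_0$ shows that $f_\omega(x)=\int\Phi\,dq$.

**Quadrature.** Put $\mu_0=1$ and $\mu_l=m^{1/L}$ for $l\ge1$. Let $\Phi_l=\int\Phi\,dq_{l+1}\cdots dq_L$, with $\Phi_L=\Phi$. We claim that
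$$|\partial_{q_l}^\alpha\Phi_l|\le C_\alpha\mu_l^{|\alpha|}.\tag{3.7}$$
For $l=L$, this follows from (3.2), because every derivative of $U$ of positive order in $q_L$ is $O(\delta\mu_L)$.

Let $l<L$, and let $\partial$ differentiate in one coordinate of $q_l$. The inverse of $\partial_{v_{l+1}}W$ is tame. By the chain rule, there is a tame vector field $X$ with
$$\partial(\Gamma\circ U)=\mu_l\,X\cdot\nabla_{q_{l+1}}(\Gamma\circ U).$$
Integration by parts yields
$$\partial\int(\Gamma\circ U)\,w\,dq_{l+1}=\mu_l\int(\Gamma\circ U)\big(\mu_l^{-1}\partial w-\operatorname{div}_{q_{l+1}}(wX)\big)\,dq_{l+1}.$$
The new weight is tame and has compact support in $q_{l+1}$. Repeating this step proves (3.7).

By (3.7) and Poisson summation, the trapezoidal rule with mesh $\lambda^{-\eta}/\mu_l$ integrates $\Phi_l$ in $q_l$ with negligible error. Apply it successively for $l=0,1,\dots,L$. Up to a negligible error, $f_\omega(x)$ becomes a sum of values of $\Phi$ on a product grid, with equal weights of bounded total mass. The grid does not depend on $x$.

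On this grid, each group $p_n$ takes at most $\lambda^{O(\eta)}m^{d/L}$ values. The coordinates outside the groups together take at most $\lambda^{O(\eta)}m^{N-Nd/L}$ values.

**Separation.** Let $(y_n^*,\xi_n^*)=(\pi_n\circ U)|_{p_n=0}$ and $t_n=(x_n-y_n^*)/\delta$. By (A1),
$$y_n\circ U=y_n^*+\delta Y_n,\qquad\xi_n\circ U=\xi_n^*+\delta\Xi_n,$$
where $Y$ and $\Xi$ are tame. At $u=U(q)$, the phase in (3.3) equals
$$\lambda\sum_n\xi_n^*(x_n-y_n^*)+\Xi\cdot t-\lambda\theta.$$
Telescoping gives
$$\theta=\sum_n\theta_n+\Delta_1\cdots\Delta_N\theta,\qquad\theta_n=(1-\Delta_n)\Delta_1\cdots\Delta_{n-1}\theta,$$
and $\theta_n$ does not depend on $p_n$. Consequently,
$$\Phi=\widetilde B(q,t)\prod_{n=1}^Ne^{i\lambda(\xi_n^*(x_n-y_n^*)-\theta_n)},$$
where
$$\widetilde B(q,t)=w\,\omega(U)\,B(U,t-Y)\,e^{i\Xi\cdot t-i\lambda\Delta_1\cdots\Delta_N\theta}.$$

By (A2), $\widetilde B$ is tame. Its support lies in the interior of a fixed cube of half-side $C_2\ge1$. Expand it in a Fourier series on that cube and keep the frequencies of size at most $\lambda^\eta$. Up to a negligible error, $\Phi$ is then a linear combination of $\lambda^{O(\eta)}$ terms
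$$e^{ik'\cdot q}\prod_{n=1}^N\Big[\mathbf 1_{\{|t_n|\le C_2\}}\,e^{ik_nt_n}\,e^{i\lambda(\xi_n^*(x_n-y_n^*)-\theta_n)}\Big].$$
The $n$th bracket depends on $x$ only through $x_n$, and it does not depend on $p_n$. Move the part of $e^{ik'\cdot q}$ involving $p_1$ into the second bracket, and move the rest into the first. For each frequency and each value of the coordinates outside the groups, the sum over $p_1,\dots,p_N$ is now a Multiple product. ∎

### 3.3. Arbitrary smooth interfaces

On patches of radius $\sqrt\delta$, a linear parametrization suffices.

**Theorem 3.3.** *Let $N\ge4$ and let $f$ be piecewise smooth. Then*
$$S_{\rm Mtp}(f,\varepsilon)\le\varepsilon^{-(N-\frac12+\frac1N)-o(1)}.$$

*Proof.* Cover $Z$ by $O(\rho^{-N})$ patches of radius $\rho=\delta^{1/2}$ whose functions $\omega$ sum to one on $Z$. Then $m=\delta^{-1/2}$.

Take $L=N$, $d=N-2$ and $V=0$. The kernel of $d\pi_n(z)$ has dimension at least $N-2$. Choose an orthogonal matrix $\mathbf M_n$ whose first $N-2$ columns lie in this kernel, and let $p_n$ be the first $N-2$ coordinates of $q_n$.

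By Taylor's formula, $\pi_n\circ U$ is an affine function independent of $p_n$, plus $\rho^2=\delta$ times a tame function. This proves (A1). Since $U$ is affine with slope $O(\rho)$, the derivatives of $\theta$ of order $k$ are $O(\rho^k)$. By (3.6), $\Delta_1\cdots\Delta_N\theta$ is $\rho^N$ times a tame function. As $N\ge4$, we have $\rho^N\le\delta^2$, which proves (A2).

By Theorem 3.2, the integral in (3.1) is, up to a negligible error, a sum of $\lambda^{O(\eta)}\rho^{-N}m^2$ Multiple products with short dimensions $\lambda^{O(\eta)}m^{(N-2)/N}$. Lemma 2.4 packs them into width
$$\lambda^{O(\eta)}\rho^{-N}m^{N-(N-2)/N}=\lambda^{O(\eta)}\delta^{-(N-\frac12+\frac1N)}.$$
Lemma 3.1 completes the proof. ∎

### 3.4. Generic interfaces

In this subsection, $N\ge8$ is even and the interface is generic. The optimal rate requires much larger patches, on which the curvature of the maps $\pi_n$ must be corrected. Set
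$$\sigma(u)=\min_{|K|=N/2}|\det\mathbf H_K(y(u))|,\qquad\mathbf D_n=d\pi_n(z),\qquad\mathbf D_K=(\mathbf D_n)_{n\in K}.$$

**Lemma 3.4.** *There are constants $C,C_1$ such that the following hold for every $z\in Z$ with $\sigma(z)>0$.*

1. *For $1\le|K|\le N/2$, the matrix $\mathbf D_K$ has a right inverse $\mathbf R_K$ with $\|\mathbf R_K\|\le C/\sigma(z)$.*
2. *The modes can be divided into pairs with the following property. For each pair $\{i,j\}$, there is a matrix $\mathbf M=(\mathbf E_i\ \mathbf E_j)$ with $N/2$ columns in each block, such that $\|\mathbf M^{\pm1}\|\le C_1$ and $\mathbf D_i\mathbf E_i=\mathbf D_j\mathbf E_j=0$.*

*Proof.* Let $\alpha,\zeta\in\mathbb R^N$ be supported on $K$. The combination $\sum_n(\alpha_ndy_n+\zeta_nd\xi_n)$ of the rows of $\mathbf D_K$ is the covector
$$(\dot y,\dot\tau)\mapsto(\alpha+\tau\nabla^2F\,\zeta)\cdot\dot y+(\nabla F\cdot\zeta)\dot\tau,\qquad\dot y\perp\nabla F.$$
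Let $e$ be its norm. Choose $\zeta_0$ so that $\alpha+\tau\nabla^2F\,\zeta+\tau\zeta_0\nabla F$ is orthogonal to $\nabla F$. This vector and $\nabla F\cdot\zeta$ are both $O(e)$. Hence
$$|\mathbf H_K(\zeta_0,\zeta)|\le Ce,\qquad|\alpha|\le C\big(e+|(\zeta_0,\zeta)|\big).$$
For $|K|=N/2$, it follows that $|(\alpha,\zeta)|\le Ce/\sigma(z)$. The same bound holds for subsets of $K$, which proves part 1.

Taking $e=0$ shows that the linear map $(\alpha,\zeta)\mapsto(\zeta_0,\zeta)$ is injective on relations among the rows of $\mathbf D_{[N]}$. It sends relations on the modes in $K$ into $\ker\mathbf H_K$. Thus (G2) excludes two independent relations on sets $K,K'$ with $|K|+|K'|\le4$.

For part 2, take any $z\in Z$ and any planes $\Pi_n$ containing the rows of $\mathbf D_n$. Call a pair $\{i,j\}$ bad if $\Pi_i\cap\Pi_j\ne0$. We claim that at most one pair is bad.

If every $\mathbf D_n$ has rank two, a bad pair gives a relation involving exactly those two modes. Two bad pairs would then contradict (G2).

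Otherwise some $\mathbf D_i$ has a relation by itself, and every relation on at most three modes is a multiple of it. Then $\mathbf D_i$ has rank one, the other $\mathbf D_n$ have rank two, and every bad pair contains $i$. Suppose that $\{i,j\}$ and $\{i,k\}$ were both bad. Since $\Pi_j\cap\Pi_k=0$, we would have $\Pi_i\subset\Pi_j+\Pi_k$. A nonzero row of $\mathbf D_i$ would then give a second, independent relation on $\{i,j,k\}$. This proves the claim.

Choose a pairing that avoids the bad pair. For each of its pairs, $\Pi_i^\perp+\Pi_j^\perp=\mathbb R^N$, and $\Pi_i^\perp\cap\Pi_j^\perp$ has dimension $N-4$. Divide a basis of the intersection equally between $\mathbf E_i$ and $\mathbf E_j$. Complete it to a basis of $\mathbb R^N$ with two vectors from each of $\Pi_i^\perp$ and $\Pi_j^\perp$.

Orthogonal projection of these columns gives such bases for all nearby planes, with locally uniform bounds. The set of admissible tuples $(z,\Pi_1,\dots,\Pi_N)$ is compact, so one constant $C_1$ suffices. ∎

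The next lemma is the main step. We cancel exactly all interactions among at most $N/2$ groups. Each remaining interaction involves so many scales that it falls below the packet size.

**Lemma 3.5.** *There is $c>0$ such that every patch with $\delta\le\rho\le c\sigma(z)$ has an adapted parametrization of type $(N/2,N/2)$, with bounds uniform over these patches.*

*Proof.* Put $L=N/2$. Relabel the modes so that the pairs in Lemma 3.4 are $\{2l-1,2l\}$. Set $\mathbf M_l=(\mathbf E_{2l-1}\ \mathbf E_{2l})$ and $v_l=(p_{2l-1},p_{2l})$. Write
$$\pi_n(z+\rho w)=\pi_n(z)+\rho\mathbf D_nw+\rho^2Q_n(w).$$
For small $c$, the remainder $Q_n$ is tame on a fixed ball containing all arguments used below.

Introduce an unknown $V_K\in\mathbb R^N$ for each $K\subset[N]$ with $1\le|K|\le L$, and put $V_K=0$ for all other $K$. For arbitrary $J,K\subset[N]$, define
$$W_J=C_0v_0+\sum_{j\in J}\mathbf E_jp_j+\sum_{K'\subset J}V_{K'},\qquad\Theta_{n,K}=\sum_{J\subset K}(-1)^{|K\setminus J|}Q_n(W_J).$$
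We solve the system
$$V_K=-\rho\,\mathbf R_K(\Theta_{n,K})_{n\in K},\qquad1\le|K|\le L.\tag{3.8}$$

Since $\|\rho\mathbf R_K\|\le Cc$, the right side is a contraction of $\{\sum_K|V_K|\le1\}$ when $c$ is small. By the implicit function theorem, its fixed point is a tame function of $v$ with first derivatives $O(c)$. Thus $W=W_{[N]}$ has the form (3.4).

Iteration of (3.8) from zero preserves two properties:

- $V_K$ depends only on $v_0$ and on the $p_j$ with $j\in K$;
- $V_K=0$ whenever $p_j=0$ for some $j\in K$.

The first is immediate from the definitions. For the second, $p_j=0$ gives $W_J=W_{J\setminus\{j\}}$, so the terms of $\Theta_{n,K}$ cancel in pairs. The fixed point inherits both properties. Therefore $W_J$ is obtained from $W$ by setting $p_j=0$ for all $j\notin J$. Moreover, $\Theta_{n,K}$ vanishes whenever $p_j=0$ for some $j\in K$.

For $n\in K$, inclusion–exclusion and $\mathbf D_n\mathbf E_n=0$ give
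$$\sum_{J\subset K}(-1)^{|K\setminus J|}\pi_n(z+\rho W_J)=\rho\mathbf D_nV_K+\rho^2\Theta_{n,K}.$$
By (3.8), this vanishes for $|K|\le L$. Summing over all $K$ that contain $n$, we obtain
$$\Delta_n\,\pi_n(z+\rho W)=\rho^2\sum_{K\ni n,\ |K|>L}\Theta_{n,K}.\tag{3.9}$$

In (3.5), the group $p_j$ is multiplied by $m^{-s_j}$, where $s_j=(\lceil j/2\rceil-1)/L$. By (3.6), the rescaled $\Theta_{n,K}$ is $m^{-\sum_{j\in K}s_j}$ times a tame function. For $|K|>L$,
$$\sum_{j\in K}s_j\ge\frac1L\sum_{i=0}^L\lfloor i/2\rfloor=\frac{\lfloor L^2/4\rfloor}{L}\ge1,$$
because $L\ge4$. Since $\rho^2/m=\rho\delta\le\delta$, this proves (A1).

By (3.9), before rescaling, $\theta$ is $\rho^2$ times a tame function of $v$. Also $\sum_js_j=L-1\ge2$. Hence (3.6) shows that, after rescaling, $\Delta_1\cdots\Delta_N\theta$ is $\rho^2m^{-2}=\delta^2$ times a tame function. This proves (A2). ∎

**Theorem 3.6.** *Let $N\ge8$ be even, and let $f$ be piecewise smooth with a generic interface. Then*
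$$S_{\rm Mtp}(f,\varepsilon)\le\varepsilon^{-(N-1)-o(1)}.$$
*All short dimensions can be taken equal and at most $\varepsilon^{-1-o(1)}$.*

*Proof.* The function $\sigma$ is Lipschitz. Decrease $c$ so that $\rho(u)=\max\{\delta,c\sigma(u)\}$ has Lipschitz constant at most $1/10$.

Take a maximal disjoint family of balls $B(z_j,\rho_j/10)$ with $z_j\in Z$ and $\rho_j=\rho(z_j)$. The balls $B(z_j,\rho_j/2)$ cover $Z$. Intersecting balls $B(z_j,\rho_j)$ have comparable radii, so these balls have bounded overlap. Choose rescaled bump functions $\phi_j$ supported in $B(z_j,\rho_j)$ and equal to one on $B(z_j,\rho_j/2)$. Then the functions $\omega_j=\phi_j\prod_{i<j}(1-\phi_i)$ define patches and sum to one on $Z$.

Consider the patches with $\rho\le\rho_j<2\rho$. Their disjoint balls lie in the set $\{\sigma\le C\rho\}$. By (G1) and Chebyshev's inequality, this set has measure $O(\rho^{1-\eta})$ near $Z$. The number of these patches is therefore at most $\lambda^{O(\eta)}\rho^{1-N}$.

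If $\rho_j=c\sigma(z_j)$, use Lemma 3.5. Otherwise $m=1$, and we take $L=1$, $d=0$, $V=0$ and $\mathbf M_1$ the identity. Conditions (A1) and (A2) then hold trivially. In both cases, Theorem 3.2 gives $\lambda^{O(\eta)}$ Multiple products with short dimensions at most $\lambda^{O(\eta)}\rho/\delta$.

By Lemma 2.4, the sum over these patches has width at most
$$\lambda^{O(\eta)}\rho^{1-N}(\rho/\delta)^{N-1}=\lambda^{O(\eta)}\delta^{-(N-1)}.$$
There are $O(\log\lambda)$ dyadic values of $\rho$. Apply Lemma 2.4 once more, and then Lemma 3.1. ∎

## 4. The relation between the Multiple decomposition and other decompositions

### 4.1. The relation with the CP, Tucker, TT and TR decompositions

Let $\operatorname{rank}_Kh$ be the rank of $h$ as an integral kernel in the variables $(x_K,x_{K^c})$.

**Lemma 4.1.** *Let $N\ge4$ be even, and let $f$ be piecewise smooth with a jump and a generic interface. If $\varepsilon$ is small, $\|f-h\|\le\varepsilon$ and $|K|=N/2$, then $\operatorname{rank}_Kh\ge c\varepsilon^{-N}$.*

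*Proof.* By (G1), there is a point $y\in\Sigma\cap(0,1)^N$ with $a(y)\ne0$ and $\det\mathbf H_K(y)\ne0$. Choose $j$ with $\partial_jF(y)\ne0$. We work on a small box around $y$.

Take a smooth bump function $\chi\ge0$ in this box with $\chi(y)>0$. Take also a smooth probability density $\beta_1$ supported near $1$. Define
$$g(x)=\chi(x)\psi_1(\lambda F(x)),\qquad\psi_1(u)=\iint\beta_1(s)\beta_1(t)e^{istu}\,ds\,dt.$$
The function $\psi_1$ is Schwartz and $\psi_1(0)=1$. In particular, $\|g\|\le C\lambda^{-1/2}$.

Consider the phase $stF(x)$ in the two sets of variables $(s,x_K)$ and $(t,x_{K^c})$. At $s=t=1$, its mixed Hessian is $\mathbf H_K^\top$. Apply Theorem 2.3, and test against functions that are constant in $s$ and $t$ on the support of $\beta_1$. This bounds the operator norm of the kernel $g$ by $C\lambda^{-N/4-1/2}$.

For a small fixed $\mu>0$, define $\tilde f(x)=f(x+\mu e_j/\lambda)-f(x)$ on the box, and define $\tilde h$ in the same way. The difference acts on one variable, so
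$$\operatorname{rank}_K\tilde h\le R:=\operatorname{rank}_Kh,\qquad\|\tilde f-\tilde h\|\le2\varepsilon.$$

Up to $O(1/\lambda)$, the function $\tilde f$ equals $\pm a$, with a fixed sign, on a layer of thickness comparable to $\mu/\lambda$, and is zero elsewhere. On this layer, $|\lambda F|\le C\mu$, so $\operatorname{Re}\psi_1(\lambda F)\ge1/2$. The remainder contributes $O(\lambda^{-2})$ to $\int\tilde fg$. Thus, for large $\lambda$,
$$\|\tilde f\|\le C\lambda^{-1/2},\qquad\Big|\int\tilde fg\Big|\ge c/\lambda.$$

The nuclear norm of $\tilde h$ is at most $\sqrt R\,\|\tilde h\|$. Therefore
$$c\lambda^{-1}\le C\sqrt R\,(\lambda^{-1/2}+\varepsilon)\,\lambda^{-N/4-1/2}+C\varepsilon\lambda^{-1/2}.$$
Choose $\lambda=c'\varepsilon^{-2}$ with $c'$ small enough to absorb the last term. Then $R\ge c\lambda^{N/2}$. ∎

**Theorem 4.2.** *Let $N\ge4$ be even, and let $f$ be piecewise smooth with a jump and a generic interface. For small $\varepsilon$ and every ordering of the modes,*
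$$S_{\rm CP},\ S_{\rm TT},\ S_{\rm TR}\ge c\varepsilon^{-N},\qquad S_{\rm Mtp}\ge c\varepsilon^{-(N-1)},\qquad S_{\rm FCTN}\ge c\varepsilon^{-4(N-1)/N}.$$
*A Tucker core needs at least $c\varepsilon^{-2N}$ entries. In particular, if $N\ge8$, then*
$$S_{\rm Mtp}(f,\varepsilon)=\varepsilon^{-(N-1)+o(1)}.$$

*Proof.* Let $S$ be the width of an approximation $h$. The product of the dimensions of the bonds meeting both $K$ and $K^c$ is at least $\operatorname{rank}_Kh$. We apply Lemma 4.1 to each format. For CP, the claim is immediate.

For the Multiple decomposition, $r_1\cdots r_N\ge c\varepsilon^{-N}$ and $S\ge(r_1\cdots r_N)^{(N-1)/N}$.

For TR, arcs of length $N/2$ give $r_jr_{j+N/2}\ge c\varepsilon^{-N}$, with indices taken cyclically. Multiply over all $j$ and use $S^N\ge\prod_jr_j^2$. TT is the case in which one bond has dimension one.

For the FCTN, a uniformly random set $K$ of size $N/2$ cuts each edge with probability $N/(2(N-1))$. Average the logarithms of the cut bounds, and use $\sum_e\log r_e\le(N/2)\log S$.

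For Tucker, the product of the dimensions over $K$ and the product over $K^c$ are both at least $\operatorname{rank}_Kh$.

The last assertion follows from Theorem 3.6. ∎

**Remark 4.1.** In the sharp case, the optimal approximations have short dimensions $r=\varepsilon^{-1+o(1)}$, while every equally accurate approximation has CP rank at least $r^{N-o(1)}$. The inequality $\mathrm{CPRank}\le r_1\cdots r_N$ from [1] is thus attained in the exponent by generic shapes.

**Remark 4.2.** The passage beyond order three matters. For $N=3$, a Multiple product is a trace of three matrices. If the exponent of matrix multiplication equals two, then such a product of width $S$ has CP rank at most $S^{1+o(1)}$. A polynomial separation from CP at order three would therefore show that this exponent exceeds two.

### 4.2. The relation with the FCTN decomposition

The preceding exponents grow linearly with $N$. An FCTN can avoid this by spreading one computation across all its factors.

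**Theorem 4.3.** *Let $N\ge3$ and let $f$ be piecewise smooth. For small $\varepsilon$,*
$$S_{\rm FCTN}(f,\varepsilon)\le C\varepsilon^{-8\lceil\log_2N\rceil-8}.$$
*If $F$ is a polynomial of degree $\nu$, then also $S_{\rm FCTN}(f,\varepsilon)\le C\varepsilon^{-6(\nu+1)}$.*

*Proof.* **Reduction to an integer polynomial.** Put $k=\lceil\log_2N\rceil$ and $\ell=2^k\ell_0$, where the integer $\ell_0$ is chosen so that $2^\ell\asymp\varepsilon^{-2}$. Split the binary expansion of $x_i\in[0,1)$ into blocks of doubling length:
$$x_i=\bar x_i+\sum_{j=1}^k2^{-2^j\ell_0}u_{ij}+O(2^{-\ell}),\qquad0\le u_{ij}<2^{2^{j-1}\ell_0}.$$
Here the $u_{ij}$ are integers, and $\bar x_i$ consists of the first $\ell_0\le\ell/N$ bits.

The Taylor polynomial of $F$ at $\bar x$ of degree $2^k-1$ has error $O(2^{-\ell})$. Expand it in the variables $u_{ij}$. The number of monomials depends only on $N$.

Give the monomial $u^\alpha$ the weight $w=\sum_{i,j}\alpha_{ij}2^{j-1}\ell_0$. Its value is at most $2^w$ and its coefficient is $O(2^{-2w})$. Discard the monomials with $w\ge\ell$. Round the remaining coefficients to multiples of $2^{-2\ell}$. Both operations cause an error $O(2^{-\ell})$. We obtain a polynomial $P_{\bar x}$ with integer coefficients such that
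$$F(x)=2^{-2\ell}P_{\bar x}(u)+O(2^{-\ell}),\qquad|P_{\bar x}(u)|\le C2^{2\ell}.$$

The indicators of $F>0$ and $P_{\bar x}(u)>0$ can differ only where $|F|\le C2^{-\ell}$. This set has measure $O(2^{-\ell})$.

**Distribution over the factors.** By Bertrand's postulate, there are distinct primes $m_1,\dots,m_N$, each $O(2^{2\ell/N})$, whose product exceeds $2\max|P_{\bar x}(u)|$. Consider the following two rounds of messages between the modes.

1. Each mode $i$ sends to each mode $n$ the value $\bar x_i$ and the $k$ residues $u_{ij}\bmod m_n$.
2. Each mode $n$ computes $P_{\bar x}(u)\bmod m_n$ and sends it to mode $1$.

By the Chinese remainder theorem, mode $1$ then knows the integer $P_{\bar x}(u)$.

Let the index of the bond $\{i,n\}$ list all messages between $i$ and $n$. Let $\mathcal A_n(x_n)$ equal one if the outgoing messages of mode $n$ are those prescribed by $x_n$ and its incoming messages, and zero otherwise. Multiply $\mathcal A_1$ by the indicator that the recovered integer is positive. For each $x$, exactly one assignment of the indices is consistent. The network therefore equals $\mathbf 1_{\{P_{\bar x}(u)>0\}}$.

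A bond carries at most
$$2\Big(\frac\ell N+\frac{2k\ell}N\Big)+\frac{2\ell}N+O(1)=\frac{4(k+1)\ell}N+O(1)$$
bits. Its dimension is thus $O(\varepsilon^{-8(k+1)/N})$.

**The smooth parts.** Truncated Fourier series approximate $a$ and $b$ uniformly within $\varepsilon/4$ by sums of $\varepsilon^{-o(1)}$ real product terms. Bond dimensions add under sums and multiply under products. With a suitable constant in the choice of $\ell$, we obtain error $\varepsilon$ and width
$$\varepsilon^{-8(k+1)(N-1)/N-o(1)}\le C\varepsilon^{-8(k+1)}.$$

**Polynomial interfaces.** If $F$ has degree $\nu$, put $u_i=\lfloor2^\ell x_i\rfloor$ and round the coefficients of $F$ to multiples of $2^{-\ell}$. Then
$$F(x)=2^{-(\nu+1)\ell}P(u)+O(2^{-\ell})$$
for one integer polynomial $P$. Use primes of size $O(2^{(\nu+1)\ell/N})$, and send only $u_i\bmod m_n$ in the first round. Each bond now carries at most three residues, which gives the second bound. ∎

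**Remark 4.3.** For a jump across a generic interface, Theorems 4.2 and 4.3 show that the FCTN has a strictly smaller exponent than the Multiple decomposition for every even $N\ge58$. For generic ellipsoids, this holds for every even $N\ge20$. On this class, the shorter rank vector of the Multiple decomposition does not lead to lower storage at high order and high accuracy.

### 4.3. Grid data and implicit neural representations

The bounds on width give bounds on the total storage.

**Corollary 4.4.** *Let $N\ge8$ be even, and let $f$ be piecewise smooth with a jump and a generic interface. Let $\mathcal X\in\mathbb R^{I\times\cdots\times I}$ contain the averages of $f$ over the cells of the uniform grid. As $I\to\infty$, the least number of entries in the factors (and in the core, for Tucker) that gives root mean square error at most $I^{-1/2}$ is as follows.*

| Format | Number of entries |
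|---|---|
| Tucker | at least $cI^N$ |
| CP, TT, TR | at least $cI^{N/2+1}$ |
| Multiple | $I^{(N+1)/2+o(1)}$ |
| FCTN | at most $CI^{4\lceil\log_2N\rceil+5}$ |

*Proof.* Let $\Pi$ be the orthogonal projection onto functions that are constant on the cells. It acts separately on each factor, so it preserves each format and its bond dimensions. Only $O(I^{N-1})$ cells meet $\Sigma$, and hence $\|f-\Pi f\|\le CI^{-1/2}$.

An approximation of $f$ therefore gives one of $\mathcal X$ with no larger error. Conversely, an approximation of $\mathcal X$ gives one of $f$ with additional error $O(I^{-1/2})$. Factors of width $S$ have between $IS$ and $NIS$ entries in total. Apply Theorems 4.2 and 4.3 with $\varepsilon\asymp I^{-1/2}$. ∎

**Remark 4.4.** The upper bounds also hold for the implicit model of [1]. Translating the odd periodic extension of $f$ by $t$ changes it by $O(|t|^{1/2})$ in $L^2$. Projection onto the first $I$ sines in each variable therefore has error $O(I^{-1/2})$. After this projection, each factor is a sine network with one hidden layer of $I$ neurons. For generic interfaces and even $N\ge8$, the implicit Multiple decomposition thus reaches error $\varepsilon$ with $\varepsilon^{-(N+1)-o(1)}$ weights.

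## 5. Conclusion

For a jump across a generic smooth interface in any even order $N\ge4$, the Multiple decomposition is polynomially smaller than the CP, Tucker, TT and TR decompositions. For even $N\ge8$, its width exponent is exactly $N-1$. The FCTN has exponent $O(\log N)$ for every smooth interface.

Some exponents remain undetermined. For generic interfaces, the Multiple exponent lies in $[3,15/4]$ when $N=4$ and in $[5,17/3]$ when $N=6$. For odd $N$, we prove only upper bounds. We do not know whether the logarithm in Theorem 4.3 is necessary. All results concern the existence of approximations, for fixed $N$, in formats with one dense factor per variable. They do not show that a training algorithm finds these approximations.
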